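\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\lk}{\leftrightarrow}

\title{Sharing rules that guarantee pure Nash equilibria in singleton and matroid budget games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a budget game, every resource divides a limited budget among the tasks that demand it.
We ask which sharing rules guarantee a pure Nash equilibrium when each player selects a single resource, or a basis of a matroid on the resources.
We answer this for all anonymous, non-wasteful rules that are continuous, scale invariant, order preserving and population monotone.
Such a rule guarantees an equilibrium if and only if it belongs to an explicit family $F_p$, $-\infty\le p\le 1$.
One end of the family is max-min fairness. The other is the Shapley value, which is first-come, first-served averaged over all orders.
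For every other rule with these properties, it is {\sf NP}-hard to decide whether a singleton game has a pure equilibrium.
\end{abstract}

\section{Introduction}

The operator of a server has to decide what happens when its jobs ask for more capacity than there is.
It can scale down all requests, cap the large ones, or serve the jobs in their order of arrival.
If the jobs choose their servers selfishly, this local decision determines whether the system as a whole has a stable state.

Drees, Riechers and Skopalik \cite{DRS} introduced \emph{budget games} to study this situation and compared two rules.
Under proportional sharing, pure Nash equilibria may fail to exist and are hard to detect.
Under sharing by order of arrival, they always exist.
This leaves the question of what it is about a rule that makes the difference.

If players choose arbitrary sets of resources, then essentially only Shapley values guarantee equilibria \cite{CRV,GMW}.
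The counterexamples behind this result rely on players who add up shares from several resources.
They do not apply to the basic case in which a job runs on one server.
We settle this case for the rules that satisfy a list of standard axioms of rationing.

\subsubsection*{Related Work}
Drees et al.\ studied approximate equilibria under proportional sharing \cite{DFRS15}. They also proved that singleton and matroid budget games have pure equilibria under additional restrictions \cite{DFRS19}; see also Kiyosue and Takazawa \cite{KT}.
Siialov, Suzdaltsev and Zhukov \cite{SSZ} gave a singleton game with proportional sharing and no pure equilibrium. They also point to an earlier example by Xu et al.\ in which not all resources are available to all players.
Thus non-existence for the proportional rule is known.

Chen, Roughgarden and Valiant \cite{CRV} and Gopalakrishnan, Marden and Wierman \cite{GMW} characterized the rules that guarantee equilibria for arbitrary strategy sets.
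Marden and Wierman \cite{MW} showed that further rules can work if each player selects one resource.
Gopalakrishnan, Nixon and Marden \cite{GNM} discuss the characterization problem for this single-selection setting.
We are not aware of an earlier classification for budget games with singleton or matroid strategies.

Dividing one budget is the claims problem of O'Neill \cite{ON}. Our axioms are taken from that literature \cite{AM,Tho}.
The rules $F_p$ arise from Myerson's balanced contributions \cite{Mye} when shares are measured on the scale $u^p/p$.
They are therefore instances of the egalitarian solution of Kalai and Samet \cite{KS}, and we construct them with the potential of Hart and Mas-Colell \cite{HM}.
The rule $F_0$ is the proportional value of Feldman and Ortmann \cite{Fel,Ort}, which differs from the proportional rule.
Our existence proof uses the exchange and lexicographic arguments known from matroid congestion games \cite{ARV}.
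The three-player core of our counterexamples is in the spirit of an example by Milchtaich \cite{Mil}, who was free to choose player-specific payoffs.

\subsubsection*{Our Contribution}
We call an anonymous, non-wasteful rule \emph{regular} if it is continuous, scale invariant, order preserving and population monotone.
We do not assume differentiability, strict monotonicity or consistency.
The proportional rule, max-min fairness, constrained equal losses, the Talmud rule and the random arrival rule are all regular.
The ordered rule of \cite{DRS} is not anonymous, but its average over all orders is the random arrival rule.

Our main result is a dichotomy for regular rules (Theorem~\ref{thm:main}).
The \emph{power rules} $F_p$ with $p\in[-\infty,1]$ guarantee a pure Nash equilibrium in all matroid budget games.
Every other regular rule has a singleton game without one, and deciding existence is {\sf NP}-hard.
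In particular, max-min fairness is the only consistent regular rule with the guarantee.

The main work is to show that there are no further rules.
We view a resource as a device that passes a change of utility from one player to another.
If a chain of resources can amplify a small change, we obtain a game without an equilibrium (Section~\ref{sec:games}).
If no chain can, then the rule is max-min fairness, or there is an exponent $p$ such that every resource conserves changes on the scale $u^p/p$ (Section~\ref{sec:rules}).

\section{Model}

A \emph{budget game} has finite sets of players and resources, and every resource has a positive budget.
Each player owns finitely many tasks.
A task has a nonnegative demand on every resource and is \emph{connected} to those where its demand is positive.
A player chooses one of a given family of sets of her tasks.
We assume that no such strategy contains two tasks connected to the same resource.
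Her utility is the sum of the shares that her chosen tasks receive.
We write NE for pure Nash equilibrium.

In a \emph{matroid budget game}, every task is connected to exactly one resource, different tasks of a player are connected to different resources, and her strategies are the bases of a matroid.
In a \emph{singleton budget game}, all these matroids have rank one.
Thus a player picks one of the resources available to her, and her demand may depend on the resource.
This is the terminology of \cite{DFRS19}.

An \emph{instance} is a finite set $S$ of tasks with demands $d_i>0$, together with a budget $b>0$.
We write $S+i$ and $S-i$ for adding and removing a task while keeping the budget.
Let $v(S)=\min(b,\sum_{i\in S}d_i)$.
A \emph{sharing rule} $F$ assigns to every instance shares $u_i(S)\in[0,d_i]$ with sum $v(S)$, independently of the names of the tasks.
All resources apply the same rule to the chosen tasks connected to them.
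The rule is \emph{regular} if it has the following properties.
\begin{itemize}
\item[(R1)] \emph{Continuity.} For a fixed number of tasks, the shares are continuous in the demands and the budget.
\item[(R2)] \emph{Scale invariance.} Multiplying the demands and the budget by a positive constant multiplies the shares by that constant.
\item[(R3)] \emph{Order preservation.} If $d_i\ge d_j$, then $0\le u_i(S)-u_j(S)\le d_i-d_j$.
\item[(R4)] \emph{Population monotonicity.} $u_i(S)\le u_i(S-j)$ for all $i\ne j$ in $S$.
\end{itemize}
By (R3), a task with a larger demand has at least the same share and at least the same \emph{loss} $d_i-u_i(S)$.

An \emph{interval} is a set $[y,a]$ with $0\le y\le a$.
It has \emph{bottom} $y$, \emph{top} $a$, \emph{length} $a-y$ and \emph{ratio} $a/y$, which is $\infty$ if $y=0$.
It is \emph{proper} if $y<a$.
Two tasks $i\neq j$ of an instance $S$ define the \emph{link}
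\[
 [u_i(S),u_i(S-j)]\;\lk\;[u_j(S),u_j(S-i)].
\]
It records how each of the two is affected by the other.
We write $I\lk J$ if some instance has this link.
Since $v(S-j)\le v(S)$, we have
\begin{equation}\label{eq:gain}
 \sum_{i\in S-j}\bigl(u_i(S-j)-u_i(S)\bigr)\le u_j(S).
\end{equation}
All terms are nonnegative by (R4). So the length of either side of a link is at most the bottom of the other side.

\section{Power Rules}

For real $p\ne0$ let $\varphi_p(u)=u^p/p$, and let $\varphi_0(u)=\ln u$.
The \emph{$p$-size} of an interval $I=[y,a]$ with $y>0$ is
\[
 |I|_p=\varphi_p(a)-\varphi_p(y)=\int_y^a u^{p-1}\,du .
\]
A link is \emph{$p$-balanced} if its two sides have the same $p$-size.
We omit $p$ when it is clear.
For $p\le1$, shifting an interval downwards does not decrease its size.

\begin{theorem}\label{thm:power}
For every real $p\le1$, there is a unique sharing rule $F_p$ with positive shares such that
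\begin{equation}\label{eq:bal}
 \varphi_p(u_i(S-j))-\varphi_p(u_i(S))=\varphi_p(u_j(S-i))-\varphi_p(u_j(S))
\end{equation}
for all instances $S$ and all $i\ne j$ in $S$. This rule is regular.
\end{theorem}

\begin{proof}
Let $\varphi=\varphi_p$ and $P(\emptyset)=0$. We define $P(S)$ and the shares recursively by
\begin{equation}\label{eq:pot}
 u_i(S)=\varphi^{-1}\bigl(P(S)-P(S-i)\bigr),\qquad \sum_{i\in S}u_i(S)=v(S).
\end{equation}
On the open range of values $P(S)$ for which it is defined, the sum is continuous, strictly increasing and unbounded.
If $p\le0$ or $|S|=1$, its infimum is $0$.
Otherwise, let $j$ maximize $P(S-j)$, so that the range begins at $P(S-j)$.
There, the term of $j$ tends to $0$.
The term of $i\ne j$ tends to a value below $u_i(S-j)$, since $P(S-i)>P(S-i-j)$.
Hence the infimum is below $v(S)$.
So \eqref{eq:pot} has a unique solution, which is continuous in the data and satisfies \eqref{eq:bal}.

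Given the shares of smaller instances, \eqref{eq:bal} determines all differences $\varphi(u_i(S))-\varphi(u_j(S))$.
As the sum of the shares is fixed, the rule is unique.
Scaling preserves \eqref{eq:bal}, so uniqueness gives (R2).

We prove (R4) by induction on $|S|$. It also gives $u_i(S)\le u_i(\{i\})\le d_i$.
Fix $i,j$, let $e(S)$ be the common value in \eqref{eq:bal}, and suppose $e(S)<0$.
For $k\in S-i-j$, \eqref{eq:pot} yields
\begin{multline*}
 \bigl[\varphi(u_k(S-i))-\varphi(u_k(S))\bigr]-\bigl[\varphi(u_k(S-i-j))-\varphi(u_k(S-j))\bigr]\\
 =e(S)-e(S-k)<0 .
\end{multline*}
By induction, $u_k(S-i)$ and $u_k(S-j)$ are at most $u_k(S-i-j)$.
As $\varphi$ is concave, it follows that $u_k(S-i)-u_k(S)\le u_k(S-i-j)-u_k(S-j)$.
Summing over $k$ gives
\begin{multline*}
 [u_i(S)-u_i(S-j)]+[u_j(S)-u_j(S-i)]\\ \le v(S)+v(S-i-j)-v(S-i)-v(S-j).
\end{multline*}
The left side is positive. The right side is not, because $v$ is submodular. This proves (R4).

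For (R3), let $d_i\ge d_j$ and $T=S-i-j$. For $U\subseteq T$, put
\begin{align*}
 D(U)&=u_i(U+i)-u_j(U+j),\\
 \Delta(U)&=P(U+i)-P(U+j)=\varphi(u_i(U+i))-\varphi(u_j(U+j)).
\end{align*}
For $k\in U$ we have $\varphi(u_k(U+i))-\varphi(u_k(U+j))=\Delta(U)-\Delta(U-k)$.
We claim that $0\le D(U)\le d_i-d_j$. This is clear for $U=\emptyset$. Let $U$ be a minimal counterexample.

If $D(U)<0$, then $\Delta(U)<\Delta(U-k)$ for all $k\in U$.
Summing the shares gives $v(U+i)<v(U+j)$, which is false.
If $D(U)>d_i-d_j$, then $[u_j(U+j),u_i(U+i)]$ is longer than the corresponding interval for $U-k$, and its bottom is not higher.
So $\Delta(U)>\Delta(U-k)$ for all $k\in U$.
Summing gives $v(U+i)-v(U+j)>d_i-d_j$, which is false as well.

Finally, $\varphi(u_i(S))-\varphi(u_j(S))=\Delta(T)\ge0$ and $u_j(S)\le u_j(T+j)$.
By concavity, $0\le u_i(S)-u_j(S)\le D(T)\le d_i-d_j$.
\end{proof}

The rule $F_1$ is the Shapley value of $v$ \cite{Mye}, that is, the random arrival rule.
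We write $F_{-\infty}$ for \emph{max-min fairness}, which gives task $i$ the share $\min(d_i,\lambda)$ for a common level $\lambda$.
It is regular, too.
The rules $F_p$ with $p\in[-\infty,1]$ are the \emph{power rules}.

They are pairwise different.
For demands $1,2$ and budget $2$, let $x$ be the smaller share.
Max-min fairness has $x=1$.
For real $p$, we have $0<x<1$ and $|[x,1]|_p=|[2-x,2]|_p$.
As the two intervals are disjoint, $x$ determines $p$.

\begin{theorem}\label{thm:exist}
Under a power rule, every matroid budget game has a NE.
\end{theorem}

\begin{proof}
Given the strategies of the others, a player looks for a basis of maximum weight.
If she can improve, she can do so by replacing one task with share $x$ by one with share $x'>x$.
For real $p$, this increases the sum of the values $P(S)$ over all resources by $\varphi_p(x')-\varphi_p(x)>0$.
Under max-min fairness, a task whose share decreases is on the new resource and ends up at its level $\lambda\ge x'>x$.
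So the increasingly sorted vector of all shares grows lexicographically.
In both cases, a maximal profile is a NE.
\end{proof}

\section{Games without Equilibria}\label{sec:games}

In this section and the next, $F$ is a regular rule other than $F_{-\infty}$.

Write $I\Supset J$ if $J$ lies strictly between the endpoints of $I$.
We say that $I$ \emph{drives} $J$, written $I\rhd J$, if there is a chain
\begin{equation}\label{eq:chain}
 I\Supset I_1\lk J_1\Supset I_2\lk\dots\Supset I_k\lk J_k\Supset J,\qquad k\ge0.
\end{equation}
This relation is transitive and invariant under scaling.
It persists if we enlarge $I$, shrink $J$, or slightly perturb their endpoints.
Moreover, $I\rhd I'\lk J'\rhd J$ implies $I\rhd J$.

We first find a resource on which three players have cyclic preferences about whom to share it with.

\begin{lemma}\label{lem:core}
\begin{enumerate}
\item[(a)] There is $\rho_0\in(1,2)$ such that for each $\rho\in(1,\rho_0)$, some interval $I$ of ratio $\rho$ has the following property.
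There are a budget, a set $T$ and tasks $A,B,C$ with $u_A(T+A+C)<u_A(T+A+B)$ for which
\begin{align*}
 I_B&=[u_B(T+A+B),\,u_B(T+B+C)],\\ I_C&=[u_C(T+A+C),\,u_C(T+B+C)]
\end{align*}
are as close to $I$ as we wish.
\item[(b)] There is an instance $S$ with tasks $A,B$ such that $0<u_B(S)<u_A(S)$ and $u_B(S)<u_B(S-A+B')$, where $B'$ is a copy of $B$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a number $n$ of tasks for which $F\ne F_{-\infty}$, and consider instances with $d_1\le\dots\le d_n$.
The max-min shares satisfy
\[
 c_k=\min\Bigl(d_k,\ \frac{b-\sum_{i<k}c_i}{n-k+1}\Bigr),
\]
so $c_k$ does not depend on $d_{k+1},\dots,d_n$.
Let $k$ be the least index such that $u_k\ne c_k$ in some instance.
By (R3), $u_k\le c_k$ in all instances.
Among those with $u_k<c_k$, choose one with $d_k=\dots=d_l$ for the largest possible $l$.
Both rules distribute the same total, so $l<n$.

Raise the common demand $x$ of the tasks $k,\dots,l$ from $d_k$ to $d_{l+1}$.
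Let $u(x)$ and $c(x)$ be their shares under $F$ and $F_{-\infty}$.
The function $c$ is positive and nondecreasing.
The quotient $u/c$ starts below $1$ and, by the choice of $l$, ends at $1$.
Choose $\rho_0\in(1,2)$ such that it starts below $1/\rho_0$.
Given $\rho$, let $x^*$ be the last point where it equals $1/\rho$.
Let $S$ be the instance at $x^*$ and $I=[u(x^*),c(x^*)]$.
If a task of $S$ with index above $l$ is replaced by a copy of task $k$, then task $k$ receives $c(x^*)$, again by the choice of $l$.

Some task $A$ of $S$ receives more than its max-min share, and its index is above $l$.
Together with $B=k$, this proves (b).

For $x>x^*$ we have $u(x)>u(x^*)$.
The whole budget is used at $x^*$, and the shares of the first $k-1$ tasks are constant.
So some task $A$ with index above $l$ receives less at $x$ than at $x^*$.
Change the demands of $k,\dots,l$ from $x^*$ to $x$ one at a time.
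One of these steps decreases the share of $A$.
Let $B$ and $C$ be the changed task before and after this step, and let $T$ consist of the remaining $n-2$ tasks.
As $x\to x^*$, both $I_B$ and $I_C$ tend to $I$ by (R1).
\end{proof}

We fix $\rho_0$ and call an interval \emph{short} if its ratio is less than $\rho_0$.

\begin{theorem}\label{thm:hard}
If some short interval drives itself, then there is a singleton budget game without a NE.
Moreover, it is {\sf NP}-hard to decide whether a singleton budget game with rational data has a NE.
\end{theorem}

\begin{proof}
By scaling, all intervals of the same ratio drive themselves.
Lemma~\ref{lem:core}(a) thus gives $T,A,B,C$ and a chain \eqref{eq:chain} from $I_B$ to $I_C$ with $k\ge1$.

The game $\mathcal B$ has resources $r_0,\dots,r_k$ and players $B=W_0,W_1,\dots,W_k=C$.
Player $W_j$ chooses between $r_j$ and $r_{j+1}$, where $r_{k+1}=r_0$.
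The data of $r_0$ are those of the lemma.
For $j\ge1$, the resource $r_j$ realizes the link $I_j\lk J_j$, where $I_j$ belongs to $W_{j-1}$ and $J_j$ to $W_j$.
Player $A$ chooses between $r_0$ and a private resource that gives her a utility $o$ with
\[
 u_A(T+A+C)<o<u_A(T+A+B).
\]
All other tasks of these instances belong to players with a single strategy.

Suppose that there is a NE.
For $1\le j\le k$, the resource $r_j$ offers $W_j$ the bottom of $J_j$ if $W_{j-1}$ is there, and the top otherwise.
For $j<k$, her other option lies in $I_{j+1}$.
Hence $W_j$ is on $r_{j+1}$ if and only if $W_{j-1}$ is on $r_j$.
If $B$ is on $r_0$, then $r_k$ therefore offers $C$ more than $u_C(T+B+C)$, and by (R4) she takes it.
If $B$ is on $r_1$, then $r_k$ offers $C$ less than $u_C(T+A+C)$, and by (R4) she takes $r_0$.

So exactly one of $B$ and $C$ is on $r_0$.
If it is $B$, then $A$ is on $r_0$ as well. Now $B$ receives the bottom of $I_B$ and prefers $r_1$.
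If it is $C$, then $A$ is on her private resource. Now $B$ can obtain the top of $I_B$ and prefers $r_0$.
Thus $\mathcal B$ has no NE.

For hardness, we reduce from satisfiability of CNF formulas in which each literal occurs at most twice, which is {\sf NP}-hard \cite{Tov}.
Lemma~\ref{lem:core}(b) provides a resource with some fixed tasks, two demands $d,d'$ and numbers $0<\alpha<\beta$ with the following property.
A task of demand $d$ receives $\alpha$ next to one of demand $d'$, and $\beta$ next to one of demand $d$.
Choose $o$ close to $u_A(T+A+B)$ and scale $\mathcal B$ such that both numbers lie in $(\alpha,\beta)$.
All the required inequalities are strict, so by (R1) these finitely many data can be made rational.

Every literal gets a copy of this resource.
Every variable gets a player with demand $d'$ who chooses one of its two literals. We regard the chosen literal as false.
Every clause gets a copy of $\mathcal B$ whose player $A$ may also use the literals of the clause, with demand $d$.
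If all these literals are false, they offer her at most $\alpha<o$, so her copy of $\mathcal B$ cannot be stable.
Hence a NE yields a satisfying assignment.

Conversely, take a satisfying assignment and put each $W_j$ on $r_j$.
Restricted to the true literals, the players $A$ play an unweighted congestion game. Place them in a NE of it \cite{Ros}.
Each of them receives at least $\beta$, which is more than she can get on a false literal or within $\mathcal B$.
The players $W_j$ are stable by the inclusions of the chain and (R4).
The variable players are stable by (R4).
\end{proof}

As an illustration, take proportional sharing.
Let $r_0$ have budget $35$ and demands $120,20,30$ for $A,B,C$.
Let $r_1$ have budget $30$ and demands $10,30$ for $B,W_1$.
Let $r_2$ have budget $28$ and demands $132,22$ for $W_1,C$.
With $o=29$ there is no NE, and the chain is
\[
 [5,14]\Supset[7.5,10]\lk[22.5,30]\Supset[24,28]\lk[4,22]\Supset[7,21].
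\]

\section{Rules without Amplification}\label{sec:rules}

This section proves the following theorem. Its hypotheses are assumed throughout.

\begin{theorem}\label{thm:rigid}
Let $F\neq F_{-\infty}$ be regular. If no short interval drives itself, then $F=F_p$ for some real $p\le1$.
\end{theorem}

We first show that influence between two tasks is always mutual.
We then find the exponent $p$ from instances with two and three tasks, and finally pass to all instances.

\subsection{Mutual Influence}

\begin{lemma}\label{lem:mutual}
If one side of a link is proper, then so is the other. Moreover, all shares are positive.
\end{lemma}

\begin{proof}
Suppose that some link joins a point and a proper interval.
The point is positive by \eqref{eq:gain}.
Write $s\Rightarrow I$ if $\{s\}\lk J\rhd I$ for some $J$.
The set $\Lambda=\{s'/s: s\Rightarrow\{s'\}\}$ is open and closed under products.

It contains a number above $1$.
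Indeed, let $\{s\}\lk J$, let $a$ be an inner point of $J$, and let $c>\max(a,s)$.
Take two tasks with demands $a,c$ and a budget slightly below $a+c$.
By (R3), they link an interval inside $J$ to a proper interval near $c$.

On the other hand, $1\notin\Lambda$, since $\{s\}\lk J\rhd\{s\}$ would make a short interval around $s$ drive itself.
If $\Lambda$ contained a number below $1$, it would contain numbers with rational logarithms of both signs, and hence $1$.
So $\Lambda\subseteq(1,\infty)$.

For $y>0$, let $\mu([y,a])=\sup\{s:s\Rightarrow[y,a]\}$, where $\sup\emptyset=0$. Then $\mu([y,a])\le y$.
By scaling, $\mu([y,a])=y\,g(a/y)$ for a nonincreasing function $g$ with $g(1)>0$.
It is right-continuous, as $\rhd$ persists under perturbations.
Put $h(\rho)=g(1)\rho/g(\rho)\in[\rho,\infty]$, so that $\mu([y,a])=g(1)\,a/h(a/y)$.
The function $h$ is right-continuous and strictly increasing where it is finite, and $h(1)=1$.

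If $I\lk I'\Supset I''$, then $\mu(I)\le\mu(I'')$.
Let $I''$ tend to $I'$, and write $\rho-$ for a limit from the left.
For a link $[y,a]\lk[y',a']$ with finite ratios $\rho$ and $\rho'>1$, we obtain
\begin{equation}\label{eq:mu}
 y\,g(\rho)\le y'g(\rho'-),\qquad\text{equivalently}\qquad \frac{a}{h(\rho)}\le\frac{a'}{h(\rho'-)}.
\end{equation}
We will show that $g$ is constant on $[1,2)$.

\emph{A test instance.}
Fix a compact interval $Q\subset(1,2)$, a large integer $K$ and a number $0<t<(2-\max Q)/(2K+1)$.
For $a\in Q$, let $S$ consist of a task $X$ of demand $a$, $K$ tasks $z$ of demand $1$, and $K$ tasks $z'$ of demand $1-t$.
The budget is the total demand minus $1$.
Let $y,w,w'$ be the respective shares, and let $x=u_X(S-z')$.
All limits below are for $K\to\infty$, uniformly in $a\in Q$.

The losses sum to $1$, so $w,w'\to1$.
By (R3), $1\le(a-w)+2K(1-w)$, which gives $1-w>t$.
Hence $w'\le w<1-t$ and $a-y>t$.
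In $S-z'$ the losses sum to $t$, and $X$ has the largest one.
So $t/(2K)\le a-x\le t$, and $y<x<a$.
The instance $S-z'$ has the link $[x,a]\lk[u_z(S-z'),1]$.
If its right side were proper, \eqref{eq:mu} would give $a\le h(a/x)\to1$.
Thus $u_z(S-z')=1$ for large $K$.
All demands are met in $S-z$ and in $S-X$, so $S$ has the links
\begin{equation}\label{eq:test}
 [y,a]\lk[w,1]\lk[w',1-t]\lk[y,x].
\end{equation}
All four intervals are proper, and the middle ones tend to the point $1$.
Applying \eqref{eq:mu} in both directions gives
\begin{equation}\label{eq:squeeze}
 h(\rho-)-o(1)\le a\le h(\rho)+o(1)\qquad\text{for both }\rho=a/y\text{ and }\rho=x/y.
\end{equation}

\emph{No jumps.}
Suppose that $h$ omits a value in $(1,2)$.
Then $h(\rho^*-)<a<h(\rho^*)$ for some $\rho^*>1$ and $a\in(1,2)$.
For this $a$ and large $K$, \eqref{eq:squeeze} forces $a/y=\rho^*=x/y$, contradicting $x<a$.
So $h$ maps some range $[1,\bar\rho)$ homeomorphically onto $[1,2)$.

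\emph{Constancy.}
By \eqref{eq:squeeze}, all four ratios in \eqref{eq:test} are below $\bar\rho$ for large $K$.
As $g$ is continuous there, \eqref{eq:mu} shows that the four intervals have the same value of $\mu$.
So $g$ is constant on $[x/y,a/y]$.
For fixed $K$, the ratio $a/x$ is at least $1+t/(4K)$, and $a/y$ is continuous in $a$.
Hence $g$ is constant on the interval $\{a/y:a\in Q\}$.
Since $h(a/y)\to a$ and $Q$ is arbitrary, $g$ is constant on $(1,\bar\rho)$.
By right-continuity, its value is $g(1)$. So $h(\rho)=\rho$ there, and $\bar\rho=2$.

Now consider the link of $A$ and $B$ in Lemma~\ref{lem:core}(b).
The side of $A$ has length at most $u_B(S)<u_A(S)$, so its ratio is below $2$.
The side of $B$ is proper by (R4).
Then \eqref{eq:mu} gives $u_A(S)\le u_B(S)$, a contradiction. This proves the first claim.

Finally, let $S$ be a minimal instance with a share $u_j(S)=0$, and let $i\in S-j$.
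Then $u_j(S-i)>0$, while $u_i(S)=u_i(S-j)$ by \eqref{eq:gain}. This contradicts the first claim.
\end{proof}

\subsection{The Exponent}

\begin{lemma}\label{lem:top}
If $x<x'\le a$ and $x'>a/2$, then $[x,a]\rhd[x',a]$.
\end{lemma}

\begin{proof}
Pick $w$ with $\max(x,a/2)<w<x'$.
For demands $a-\varepsilon,a+\varepsilon$ and budget $2w$, the shares $w_1,w_2$ tend to $w$ as $\varepsilon\to0$.
So for small $\varepsilon$ we have $[x,a]\Supset[w_1,a-\varepsilon]\lk[w_2,a+\varepsilon]\Supset[x',a]$.
\end{proof}

Let $\theta=1-1/\rho_0<1/2$. For $0<a\le c$, let $\tau=\tau(a,c)=\min(a,\theta c)$.
A link with tops $a\le c$ is \emph{standard} if the sum of its two lengths is less than $\tau$.
Its side with top $c$ is then short.
For $t\in[0,\tau)$, let $x(t),y(t)$ be the shares for two tasks with demands $a,c$ and budget $a+c-t$.
They give the standard link $[x(t),a]\lk[y(t),c]$ of total length $t$.
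By (R3), $x(t)\ge a-t/2>a/2$.

\begin{lemma}\label{lem:curve}
This is the only standard link with tops $a,c$ and total length $t$.
\end{lemma}

\begin{proof}
Otherwise, we can label the two links as $[x,a]\lk[y,c]$ and $[x',a]\lk[y',c]$ with $x<x'$ and $y>y'$.
Here $x'\ge x(t)>a/2$.
For $y'<w<y$, Lemma~\ref{lem:top} gives
\[
 [w,c]\rhd[y,c]\lk[x,a]\rhd[x',a]\lk[y',c]\rhd[w,c].
\]
So the short interval $[w,c]$ drives itself.
\end{proof}

By adding a tiny third task, we can cut a standard link into small pieces that still act like links.

\begin{lemma}\label{lem:pieces}
The functions $x$ and $y$ are strictly decreasing.
For each $t_1<\tau$, there is $\eta>0$ such that the following holds whenever $0\le t<t'\le t_1$ and $t'-t\le\eta$.
Let $X=[x(t'),x(t)]$ and $Y=[y(t'),y(t)]$.
Then $I\Supset X$ and $Y\Supset J$ imply $I\rhd J$, and likewise with $X$ and $Y$ exchanged.
\end{lemma}

\begin{proof}
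Fix $0<\varepsilon_0<\min(\tau-t_1,\theta a/2)$.
To the instance with parameter $t\le t_1$, add a task $z$ of demand $\varepsilon\le\varepsilon_0$, and let $w$ be its share.
If either of the two original tasks is removed, all remaining demands are met.
Their link thus has tops $a,c$ and total length $t'=t+w<\tau$.
By Lemma~\ref{lem:curve}, their shares are $x(t')$ and $y(t')$.
The other two links are therefore
\[
 X\lk Z\lk Y,\qquad Z=[w,\varepsilon].
\]
The three lengths sum to $\varepsilon$, so all three intervals are proper by Lemma~\ref{lem:mutual}.
Both links then have total length below $\varepsilon$ and are standard. In particular, $\varepsilon/2<w<\varepsilon$.
By continuity, $w$ takes every value in $(0,\eta]$ as $\varepsilon$ varies, where $\eta=\varepsilon_0/2$.
This shows that $x$ and $y$ are strictly decreasing, for all tops $a\le c$.

Apply this fact to the tops of $Z$ and $X$.
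Slightly increasing the total length gives a link $X^+\lk Z^+$ with the same tops in which both sides are slightly longer.
Hence $I\Supset X^+\lk Z^+\rhd Z\lk Y\Supset J$.
The other direction is symmetric.
\end{proof}

\begin{lemma}\label{lem:exp}
There is a real $p\le1$ such that all standard links are $p$-balanced.
\end{lemma}

\begin{proof}
Call $X=[x(t'),x(t)]$ and $Y=[y(t'),y(t)]$ a \emph{separated pair} if $t<t'<\tau$ and $Y$ lies entirely above $X$.
Fix one such pair $X_0,Y_0$ with $a=1$, $c=2$, $t=0$.
The quotient $|Y_0|_q/|X_0|_q$ is continuous and strictly increasing in $q$.
It tends to $0$ as $q\to-\infty$, and by (R3) it is at least $1$ for $q=1$.
Let $p\le1$ be the exponent at which it equals $1$.

Suppose that some separated pair has $|X|_p\ne|Y|_p$.
Passing from its side of smaller size to the other side gains size.
For a suitable $q$ close to $p$, this remains true, and $X_0,Y_0$ give a gain in the opposite direction.
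So there are $\gamma>1$ and two separated pairs, each with a source $U$ and a target $V$, such that $|V|_q>\gamma^2|U|_q$.
In one of them the target is above the source, and in the other it is below.

Take either pair, a small $\delta\in(0,\rho_0-1)$ and any proper interval $I$ of ratio below $1+\delta$.
Cut $U$ into $N$ pieces of equal ratio, with $N$ minimal such that this ratio is below that of $I$.
As $\delta\to0$, we have $N\to\infty$ uniformly in $I$.
So Lemma~\ref{lem:pieces} applies to the pieces of $U$ and the corresponding pieces of $V$.
Two corresponding pieces satisfy $|V'|_q>\gamma^2|U'|_q$.
Choose $\lambda$ with $I\Supset\lambda U'$.
By the minimality of $N$, for small $\delta$,
\[
 |\lambda U'|_q\ge(1-1/N)(1+\delta)^{-|q|}\,|I|_q>|I|_q/\gamma .
\]
Hence $I$ drives an interval $J$ inside $\lambda V'$ with $|J|_q>\gamma|I|_q$.
Since $U$ and $V$ are disjoint and $\delta$ is small, the bottom of $J$ divided by that of $I$ lies in $(1,M)$ for the upward pair and in $(1/M,1)$ for the downward pair.
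Here $M$ does not depend on $I$.

Start with an interval $I$ as above whose bottom is in $[1/M,M]$.
Repeatedly move up if the bottom is at most $1$, and down otherwise.
The bottom stays in $[1/M,M]$ and the size grows geometrically.
So $I$ drives an interval with bottom in $[1/M,M]$ and ratio at least $1+\delta$.
Every such interval contains one of the intervals $[s,(1+\delta/3)s]$, where $s$ ranges over a fine finite grid of $[1/M,M]$ that includes $M$.
Thus each of these finitely many short intervals drives one of them.
By transitivity, one drives itself, a contradiction.

So all separated pairs have equal $p$-sizes.
For $a<c$, the continuous function $\varphi_p(y(t))-\varphi_p(x(t))$ is positive at $0$ and locally constant wherever it is positive.
Hence it is constant on $[0,\tau)$.
For $a=c$, it vanishes by symmetry.
\end{proof}

We fix this $p$.
Two intervals of equal size, with tops $a\le c$ and total length below $\tau(a,c)$, are always linked.
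This is because the tops and the total length determine a balanced pair.

Let $\rho_1=2$ if $p=1$, and let $\rho_1=1/(1-\theta/2)<\rho_0$ if $p<1$.
Call an interval \emph{tame} if its ratio is below $\rho_1$.

\begin{lemma}\label{lem:tame}
If $I\lk J$ and $I$ is tame, then every tame interval contained in $J$ has size at most $|I|$.
In particular, a link with two tame sides is balanced.
\end{lemma}

\begin{proof}
Otherwise, there are tame intervals $I^+\Supset I$ and $J^-$ with $J\Supset J^-$ and $|I^+|<|J^-|$.
We have $I^+\rhd J^-$.
Let $K(s,e)$ denote the interval with top $s$ and size $e$.

For $p=1$, take $s$ very large and $|I^+|<e<|J^-|$.
The length of a tame interval is less than half its top, so
\[
 K(s,e)\rhd K(s,|I^+|)\lk I^+\rhd J^-\lk K(s,|J^-|)\rhd K(s,e).
\]
This is a contradiction, since $K(s,e)$ is short.

For $p<1$, let $s_0,\dots,s_N$ run monotonically from the top of $J^-$ to the top of $I^+$, with consecutive terms within a factor of $2$.
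Choose $e_1>\dots>e_N$ slightly above $|I^+|$.
The intervals $K(s_j,e_k)$ are tame for $j=0$ and $j=N$.
They exist and are tame for all $j$, as this only requires an upper bound on $e_k/s_j^p$.
Two tame intervals with tops $a\le c\le2a$ have total length below $\theta c<a$. Therefore
\[
 J^-\rhd K(s_0,e_1)\lk K(s_1,e_1)\rhd K(s_1,e_2)\lk\dots\lk K(s_N,e_N)\rhd I^+ .
\]
So the short interval $I^+$ drives itself, again a contradiction.
\end{proof}

\subsection{Arbitrary Instances}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
First let $p=1$, and let $S$ be a minimal instance on which $F\ne F_1$.
Some task $i$ receives more and some task $j$ receives less than under $F_1$.
Let $I\lk J$ and $I^*\lk J^*$ be their links under $F$ and $F_1$.
The tops agree, so $I\subsetneq I^*$ and $J\supseteq J^*$.
The intervals $I^*$ and $J^*$ have equal length, so by \eqref{eq:gain} their ratios are at most $2$.
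Thus $I$ is tame, and $J^*$ contains a tame interval longer than $I$.
This contradicts Lemma~\ref{lem:tame}.

Now let $p<1$. By Theorem~\ref{thm:power}, it suffices to show that all links are balanced.
Fix an instance $S$.
We add many tiny tasks and show that this preserves the imbalance of every link, but eventually makes both sides tame.
For $U\subseteq S$, let $U_m$ consist of $U$ and $m$ copies of a task $z$ of demand $\varepsilon\le\min_{i\in S}d_i$.

\emph{Step 1. If $\varepsilon$ is small enough, the link of $i$ and $z$ in $U_m$ is balanced for all $i\in U\subseteq S$ and $m\ge1$.}

Let $I\lk Z$ be this link, with bottoms $u_i$ and $u_z$. Put $\sigma=u_z/u_i$ and $\kappa=|[1,\rho_1]|$.
An interval with bottom $u$ is tame exactly if its size is below $\kappa u^p$.
Suppose that one side has size below $\kappa\min(u_i^p,u_z^p)$.
Then it is tame. By Lemma~\ref{lem:tame}, so is the other side, and the link is balanced.

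By \eqref{eq:gain} and symmetry, $I$ has length at most $u_z$ and $Z$ has length at most $u_i/m$. Hence
\[
 |I|\le u_i^{p-1}u_z=\sigma u_i^p=\sigma^{1-p}u_z^p,\qquad
 |Z|\le \frac{u_z^{p-1}u_i}{m}=\frac{u_z^p}{\sigma m}=\frac{u_i^p}{\sigma^{1-p}m}.
\]
The first bound suffices if $\sigma\le\sigma_0$, and the second if $\sigma>\sigma_0$ and $m\ge m_0$.
Here $\sigma_0>0$ and $m_0$ depend only on $p$ and $\kappa$.
For $m<m_0$, \eqref{eq:gain} and (R4) give $u_i\ge u_i(S)-m_0\varepsilon$.
Since $u_i(S)>0$ and $u_z\le\varepsilon$, a small $\varepsilon$ ensures $\sigma\le\sigma_0$. We fix such an $\varepsilon$.

\emph{Step 2. For all $i\in U\subseteq S$, we have $m\,u_i(U_m)\to b$ as $m\to\infty$.}

We use induction on $|U|$.
Let $i$ have the largest demand in $U$, and put $a_m=u_i(U_m)$ and $q_m=ma_m/b$.
Assume $m\varepsilon>b$.
By (R3), $a_m\ge b/(m+|U|)$, and all shares in $U_m$ are at least $u_z(U_m)\ge(b-|U|a_m)/m$.

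If $i$ is removed, all of $a_m$ goes to the other tasks.
By induction, each task of $U-i$ then receives $(b+o(1))/m$, so it gains only $o(a_m)$.
Thus $Z$ has length $(1-o(1))a_m/m$. Its top is at most $b/m$.
As $I=[a_m,a_{m-1}]$, Step 1 gives
\[
 a_m^{p-1}(a_{m-1}-a_m)\ge|I|=|Z|\ge(b/m)^{p-1}(1-o(1))\,a_m/m .
\]
Therefore
\[
 \frac{q_{m-1}}{q_m}\ge\Bigl(1-\frac1m\Bigr)\Bigl(1+(1-o(1))\frac{q_m^{1-p}}{m}\Bigr).
\]
For every $\eta>0$, there are thus $c>0$ and $m_1$ such that $m>m_1$ and $q_m\ge1+\eta$ imply $q_{m-1}\ge(1+c/m)q_m$.
Iterating gives $q_{m_1}\ge\prod_{k=m_1+1}^m(1+c/k)$, which fails for large $m$.
So $\limsup q_m\le1$.
All shares in $U_m$ lie between $(b-|U|a_m)/m$ and $a_m$, and the claim follows.

\emph{Step 3. All links of $S$ are balanced.}

For an instance $V$ and tasks $i,j\in V$, let $\omega_{ij}(V)$ be the left side of \eqref{eq:bal} minus the right side.
For any three tasks of $V$, all terms cancel in
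\[
 \omega_{ij}(V)-\omega_{ij}(V-k)+\omega_{jk}(V)-\omega_{jk}(V-i)+\omega_{ki}(V)-\omega_{ki}(V-j)=0 .
\]
Take $i,j\in S$, $V=S_m$ and $k=z$.
By Step 1, the last four terms vanish.
Hence $\omega_{ij}(S_m)=\omega_{ij}(S)$ for all $m$.
By Step 2, both sides of the link of $i$ and $j$ in $S_m$ are tame for large $m$.
Lemma~\ref{lem:tame} gives $\omega_{ij}(S)=0$.
\end{proof}

\section{Classification of Regular Rules}

\begin{theorem}\label{thm:main}
For a regular sharing rule $F$, the following are equivalent.
\begin{enumerate}
\item Every singleton budget game has a NE.
\item Every matroid budget game has a NE.
\item $F=F_p$ for some $p\in[-\infty,1]$.
\end{enumerate}
For every other regular rule, it is {\sf NP}-hard to decide whether a singleton budget game has a NE.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:exist}, statement 3 implies statement 2, which contains statement 1.
If $F$ is not a power rule, then some short interval drives itself by Theorem~\ref{thm:rigid}.
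Theorem~\ref{thm:hard} then gives a singleton game without a NE, as well as the hardness.
\end{proof}

A rule is \emph{consistent} if the shares of any subset of the tasks stay the same when the rule is applied to this subset alone, with the sum of these shares as the budget.
Max-min fairness, the proportional rule, constrained equal losses and the Talmud rule are consistent \cite{Tho}.

\begin{corollary}
Max-min fairness is the only consistent regular rule under which all singleton budget games have a NE.
For all other consistent regular rules, deciding existence in singleton games is {\sf NP}-hard.
\end{corollary}

\begin{proof}
We show that $F_p$ is not consistent for real $p$.
Take budget $2$ and demands $2,2,1,1$, and let $d_i=2$, $d_j=1$.
In the notation of the proof of Theorem~\ref{thm:power}, $\Delta(\emptyset)>0$.
As there, a minimal $U$ with $\Delta(U)\le0$ would satisfy $v(U+i)<v(U+j)$.
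So $\Delta(T)>0$, and $i$ receives more than $j$.
By symmetry, their shares sum to $1$.
But on their own with budget $1$, both receive $1/2$ by \eqref{eq:pot}.
\end{proof}

Without a restriction on the strategies, the family collapses to one rule, as the results of \cite{GMW} suggest.

\begin{corollary}
The random arrival rule $F_1$ is the only regular rule under which all budget games have a NE.
\end{corollary}

\begin{proof}
Recall that a strategy puts at most one task on each resource.
So under $F_1$, the sum of the values $P(S)$ over all resources is an exact potential.

For any other power rule, the two losses for demands $1,2$ and budget $2$ differ.
We use a four-resource game as in \cite{DFRS15}.
There are resources $r_{kl}$ of budget $2$ for $k,l\in\{1,2\}$.
Task $k$ of the first player is connected to $r_{k1},r_{k2}$, and task $l$ of the second player to $r_{1l},r_{2l}$.
The demands of the two players are $(1,2)$ on $r_{11},r_{22}$ and $(2,1)$ on $r_{12},r_{21}$.
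Each player chooses one task, so they share exactly one resource.
The player with the larger loss can swap the two losses by switching.
Hence there is no NE.
All remaining regular rules are excluded by Theorem~\ref{thm:main}.
\end{proof}

\end{document}
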